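# Privacy Costs Rounds: Near-Linear Lower Bounds on Batch Gradient Steps for Single-Epoch DP-SCO

Claude

*Autonomous unpublished manuscript*

## Abstract

Choquette-Choo, Ganesh and Thakurta showed that smooth differentially private stochastic convex optimization (DP-SCO) can be solved at nearly the optimal rate in one epoch, with about $n^{1/4}$ batch gradient steps. They asked for a lower bound that survives the addition of noise. We show that the noise itself forces adaptivity.

We consider algorithms that see clipped gradients and gradient differences through Gaussian-noised sums. Query points, batch sizes, noise correlations and server computation are arbitrary. With $O(1)$ clipped vectors per example, Gaussian privacy parameter $\mu$, smoothness $\kappa$ and $T\lesssim p/\log(np)$ steps in dimension $p$, every such algorithm has excess risk
$$\tilde\Omega\left(\min\Big\{1,\frac{p^{3/2}}{\mu n}\Big\}\cdot\min\Big\{\frac1T,\frac{\kappa}{T^2}\Big\}\right).$$
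Hence the optimal rate for Lipschitz losses can require $\tilde\Omega(p)$ steps, as many as a sequential cutting-plane method takes. The classical bound for parallel convex optimization is $\tilde\Omega(\sqrt p)$.

For quadratic losses we give a matching algorithm. For example, at $p=\sqrt n$ and constant $\mu$, privacy leaves the optimal risk unchanged but raises the number of steps from polylogarithmic to $\tilde\Theta(n^{1/8})$.

## 1 Introduction

The optimal risk of DP-SCO is known [BST14, BFTT19], and for smooth losses it is attainable in linear time [FKT20, ZTC22]. In federated learning, however, a device may appear only once, and the main cost is the number of adaptive rounds. Choquette-Choo, Ganesh and Thakurta [CGT24] therefore studied the number of *batch gradient steps* needed in a single epoch. For $O(1)$-smooth losses whose population minimizer lies in the constraint set, they achieved $\tilde O(n^{1/4})$ steps.

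They conjectured that this is tight, and identified two obstacles to a proof. Noise takes the iterates outside the span of the gradients, and the lower bounds of [WWS+18] need so many dimensions that private learning is impossible. They also asked how many steps non-smooth losses need.

Behind both questions is a more basic one: does privacy change the number of steps that learning requires? We show that it does, by polynomial factors, for a class of algorithms that contains theirs.

**Problem definition:** We receive $n$ i.i.d. examples from a distribution $\mathcal D$. Each loss $f(\cdot;d)$ is convex, $L$-Lipschitz and $(\kappa L/R)$-smooth on a convex set $\mathcal C\subset\mathbb R^p$ of diameter $R$. Here $\kappa\in[1,\infty]$, and $\kappa=\infty$ means that smoothness is not assumed. The goal is to minimize $F=\mathbb E_d f(\cdot;d)$ over $\mathcal C$.

We measure privacy by $\mu$-Gaussian DP ($\mu$-GDP) [DRS22] under zero-out adjacency. Taking $\mu\asymp\varepsilon/\sqrt{\log(1/\delta)}$ gives $(\varepsilon,\delta)$-DP. For $\sqrt p/n\le\mu\le1$, the optimal excess risk is $\tilde\Theta(LR\alpha)$, where
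$$\alpha=\frac1{\sqrt n}+\frac{\sqrt p}{\mu n}.$$

Our main bound concerns *noisy-sum algorithms* (Definition 2.1). Each example contributes at most $m$ clipped gradients or clipped gradient differences. In each step the server receives any number of weighted sums of these vectors, with Gaussian noise added. The single-epoch algorithms of [KMS+21, ZTC22, CGT24] have $m\le2$.

**Our result:** We prove two statements.

1. **A trade-off between risk, privacy and steps.** For $T\lesssim p/\log(nmp)$, every noisy-sum algorithm has excess risk
$$\tilde\Omega\left(LR\cdot\min\Big\{1,\frac{p^{3/2}}{\mu n\sqrt m}\Big\}\cdot\min\Big\{\frac1T,\frac\kappa{T^2}\Big\}\right).$$
In particular, suppose $m=O(1)$, $\mu n\ge p^{3/2}$ and $\kappa\ge p$. Then stopping after $T$ steps multiplies the privacy term of the optimal rate by $\tilde\Omega(p/T)$.

2. **A matching algorithm for quadratics.** For quadratic losses, the optimal risk of noisy-sum algorithms is this lower bound at $\kappa=1$ plus $LR\alpha$, up to logarithmic factors.

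Table 1 lists the consequences.

| Losses | Regime | Batch gradient steps |
|---|---|---|
| Lipschitz | $p^{3/2}/n\le\mu\le\sqrt{p/n}$ | $\tilde\Omega(p)$ |
| Lipschitz | $\mu=1,\ n^{2/3}\le p\le n$ | $\tilde\Omega(\sqrt n)$ |
| Quadratic | $p^{3/2}/n\le\mu\le\sqrt{p/n}$ | $\tilde\Theta(\sqrt p)$ |
| Quadratic | $\mu=1,\ n^{2/3}\le p\le n$ | $\tilde\Theta(n^{1/4})$ |
| Quadratic | $\mu=1,\ p\le n^{2/3}$ | $\tilde\Theta(1+p^{3/4}/n^{1/4})$ |
| Quadratic | no privacy, $p\le n$ | $\tilde\Theta(1+p^{1/2}/n^{1/4})$ |

*Table 1: Steps needed to come within polylogarithmic factors of the optimal risk, for $2\le m=O(1)$. The last row holds for all first-order algorithms. The other rows hold for noisy-sum algorithms.*

**Our analysis:** The hard loss is a function of $x^\top Wx$ for an ill-conditioned Wishart matrix $W$. We first find a potential that grows by only $O(1)$ per round of exact matrix-vector queries, provided that fewer than $p/2$ directions are queried in total.

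A private algorithm can query far more than $p$ directions, and it can learn on the order of $p^2$ bits about $W$. The solution has only $\tilde O(p)$ bits, so counting information does not suffice. Instead, we reveal $W$ exactly on the directions that the algorithm measures accurately. We then show that everything else it has seen perturbs the posterior by a log-likelihood whose gradient has small *operator norm*. The potential argument tolerates such a perturbation, and the error does not compound across rounds.

**Comparison to relevant prior work:** Lower bounds for parallel convex optimization start with [Nem94]. For randomized algorithms with polynomially many queries, the largest published bound we know is $\tilde\Omega(\min\{\alpha^{-2},\sqrt p\})$ at accuracy $\alpha$ [BJL+19]. The first two rows of Table 1 exceed it by using privacy. Without privacy, $\tilde O(p^{1/3}\alpha^{-2/3})$ rounds suffice [BJL+19, CJJ+23, JST24], as do $\tilde O(p)$ exact cutting-plane steps.

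For general smooth losses, [DG20] already gives $\Omega(\alpha^{-1/2})$ rounds once $p$ exceeds a fixed polynomial in $1/\alpha$, up to logarithmic factors. That bound does not use privacy. Our smooth instances are quadratic, and when $p\le\sqrt n$ they are easy without privacy.

Menart and Nikolov [MN25] study lower bounds on the total number of gradient queries made through private oracles. We bound the number of rounds, and we allow noise that is correlated across rounds.

**Other related work:** The need for interaction under local privacy is studied in [STU17, DF20].

The fact that a Wishart matrix remains Wishart after adaptive exact queries was used in [BHSW20] to prove sequential lower bounds. We use the same fact. A different route to parallel bounds is the reduction to block Krylov methods in [CdL+23], which needs the dimension to exceed the square of the number of queries.

Integration by parts against Wishart-type densities appears in lower bounds for private covariance estimation [PH25]. The threshold $p^{3/2}/\varepsilon$ is known for that problem in spectral norm [KMS22, Nar24]. Hardness of estimating the Hessian does not by itself give our result, since an optimizer need not estimate it.

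Our upper bound combines the recursive gradients of [ZTC22, CGT24], an accelerated method of the form in [Lan12], and statistical preconditioning [SSZ14].

**Future directions:**

(a) We prove no matching upper bound for general Lipschitz losses. Do $\tilde O(p)$ steps suffice for the optimal rate in a single epoch?

(b) The main theorem does not cover arbitrary encodings of the gradients, or algorithms whose iterates are hidden, such as those of [FKT20]. For algorithms that rely on secret subsampling, it applies only with the unamplified value of $\mu$. The trade-off in these models may differ.

### 1.1 Our Contribution

1. **A round lower bound caused by privacy** (Theorem 4.1), which can be nearly linear in the dimension.
2. **A round lower bound for all first-order algorithms** (Theorem 4.2). It gives the $n^{1/4}$ bound conjectured in [CGT24], on quadratics in dimension $p=\Theta(n)$.
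3. **The optimal trade-off for quadratic losses** (Theorem 4.3 and Corollary 4.4).

## 2 Background on Private Learning

Throughout, $c$ and $C$ denote positive universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{clip}(g)=g/\max\{1,\|g\|\}$.

### 2.1 Noisy-sum algorithms

**Definition 2.1.** A $(T,m,\mu)$ *noisy-sum algorithm* runs for $T$ rounds. In round $t$, a server makes the following choices as an arbitrary randomized function of the earlier releases.

- It specifies new *messages*. For each, it chooses an example $d$, points $x,x'\in\mathbb R^p$ and a scalar $\beta$. The message is
$$u=\mathrm{clip}\big(\beta\nabla f(x;d)\big)\quad\text{or}\quad u=\mathrm{clip}\big(\beta(\nabla f(x;d)-\nabla f(x';d))\big).$$
- It specifies an integer $k_t$ and a weight $a_{i,t}\in\mathbb R^{k_t}$ for every message $u_i$ formed so far.

The server then sees the *release*
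$$O_t=\sum_i u_ia_{i,t}^\top+Z_t,$$
where $Z_t\in\mathbb R^{p\times k_t}$ has independent standard Gaussian entries. After round $T$ it outputs a point of $\mathcal C$. For every possible sequence of releases, each example $d$ must produce at most $m$ messages, and
$$\sum_{i\text{ from }d}\ \sum_t\|a_{i,t}\|^2\le\mu^2.\tag{1}$$

Condition (1) holds whenever the releases are calibrated to $\ell_2$-sensitivity $\mu$. To see this, let the messages of one example be a common unit vector with random signs. The expected squared norm of their contribution is then the left side of (1).

The definition includes DP-SGD, DP-FTRL [KMS+21] and matrix mechanisms [DMR+22]. It includes Hessian estimates of the form $\sum_i u_iz_i^\top$. It also includes the algorithms of [ZTC22, CGT24], once the update is split into a gradient and a gradient difference that are clipped separately.

### 2.2 Probabilistic tools

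We use four standard facts.

**(G)** A $k\times d$ standard Gaussian matrix $D$ satisfies $\|D\|\le\sqrt k+\sqrt d+s$ with probability at least $1-e^{-s^2/2}$.

**(W)** [Mui82, Ch. 3] For $k\ge d$, let $\mathcal W(d,k)$ be the law of $D^\top D/p$. This law is orthogonally invariant. Write a sample as $G^\top G$, with $G$ upper triangular with positive diagonal. The entries of $G$ are independent, with
$$pG_{jj}^2\sim\chi^2_{k-j+1},\qquad \sqrt p\,G_{jl}\sim N(0,1)\quad(j<l).$$
Hence the Schur complement of the leading $j\times j$ block has law $\mathcal W(d-j,k-j)$ and is independent of the first $j$ rows. Also, $\mathbb E\,\mathrm{tr}(D^\top D)^{-1}=d/(k-d-1)$ when $k>d+1$.

**(M)** Let $\Gamma$ be a martingale in a Euclidean space that starts at zero and has conditionally Gaussian increments. Suppose the conditional second moments of the increments sum to at most $v$. Then $(\mathbb E\|\Gamma\|^r)^{1/r}\le C\sqrt{rv}$ for all $r\ge2$. This is the Burkholder–Davis–Gundy inequality, applied after writing $\Gamma$ as a Brownian integral.

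**(S)** [APS11, Theorem 1] Let $y_j\in\mathbb R^p$ be predictable, let $\zeta_j$ be standard Gaussian given the past, and let $\theta>0$. With probability at least $1-\eta$, every partial sum satisfies
$$\Big\|\Big(\theta^2I+\sum y_jy_j^\top\Big)^{-1/2}\sum\zeta_jy_j\Big\|^2\le\log\det\Big(I+\theta^{-2}\sum y_jy_j^\top\Big)+2\log\frac1\eta.$$

## 3 Our Hard Instance

Rescale so that $L=R=1$, and let $\mathcal C$ be the centered ball of radius $1/2$. Fix $T\le cp/\ell$, where $\ell\ge\log(2p)$ is specified in each statement below and $c$ is small. We may assume $\kappa\le T$, since replacing $\kappa$ by $\min\{\kappa,T\}$ leaves the claimed bound unchanged. Set
$$k_0=\Big\lfloor\frac{p}{2^{14}T}\Big\rfloor,\qquad K=\frac p{k_0},\qquad \tau^2=\frac1{80K},\qquad q_0=\frac{2\tau^2}K.$$
Then $2^{14}T\le K\le2^{15}T$. By taking $c$ small, we can make $k_0/\ell$ exceed any given constant. Draw
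$$W\sim\mathcal W(p,\,p+k_0-1).$$

Let $e$ be the first basis vector and let $J=I-ee^\top$. The *lift* of $x$ is $\tilde x=\tau e+Jx$. Put $\nu=\kappa$ if $\kappa>1$, and $\nu=0$ if $\kappa=1$. Define
$$f_W(x)=\frac\kappa9\,h(\tilde x^\top W\tilde x),\qquad h(q)=\int_0^q\frac{dr}{2\sqrt{1+\nu^2r}}.$$
When $\nu=0$, this is a convex quadratic. Otherwise, it is a constant plus a multiple of the Euclidean norm of an affine map, so it is again convex. Its gradient is
$$\nabla f_W(x)=\frac\kappa9\cdot\frac{JW\tilde x}{\sqrt{1+\nu^2\tilde x^\top W\tilde x}}.\tag{2}$$

**Lemma 3.1.** With probability at least $0.89$, the following hold.

- The loss $f_W$ is $1$-Lipschitz and $\kappa$-smooth on $\mathcal C$, and it has a global minimizer in $\mathcal C$.
- Every $x$ with $\tilde x^\top W\tilde x\ge\tau^2/(2^{11}T)$ satisfies $f_W(x)-\min f_W\ge c\kappa/T^2$.

*Proof.* By (W), $p/(W^{-1})_{11}\sim\chi^2_{k_0}$. By (G) and chi-square concentration, with probability at least $0.999$,
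$$\|W\|\le9,\qquad W_{11}\ge\tfrac12,\qquad K/2\le(W^{-1})_{11}\le2K.\tag{3}$$
The Lipschitz bound follows from (2), and smoothness follows from $\nabla^2f_W\preceq\kappa JWJ/9$.

The minimum of $z^\top Wz$ subject to $z_1=1$ is $1/(W^{-1})_{11}$. Let $z^\circ$ be the minimizer. Write $W=D^\top D/p$. Up to sign, $Jz^\circ$ holds the coefficients from regressing the first column of $D$ on the others. By (W),
$$\mathbb E\|Jz^\circ\|^2=\frac{p-1}{k_0-1}\le2K.$$
So with probability at least $0.9$, the point $\tau Jz^\circ$ lies in $\mathcal C$. It minimizes $f_W$, and its lift has quadratic form at most $q_0$.

A point $x$ as in the statement has quadratic form at least $4q_0$. Since $4\nu^2q_0\le1$, its excess loss is at least $(\kappa/9)\cdot3q_0/(2\sqrt2)\ge c\kappa/T^2$. ∎

## 4 Overview of the Analysis

### 4.1 Lower bounds

**Theorem 4.1.** Let $\ell=\log(2nmp)$, $1\le T\le cp/\ell$ and $\kappa\in[1,\infty]$. Let $\mathcal C\subset\mathbb R^p$ be a ball of diameter $R$. For every $(T,m,\mu)$ noisy-sum algorithm, there is a distribution over convex, $L$-Lipschitz, $(\kappa L/R)$-smooth losses for which
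$$\mathbb EF(x_{\rm out})-\min_{\mathcal C}F\ \ge\ c\,LR\cdot\min\Big\{1,\frac{p^{3/2}}{\mu n\sqrt{m\ell}}\Big\}\cdot\min\Big\{\frac1T,\frac\kappa{T^2}\Big\}.$$
Moreover, $F$ has a global minimizer in $\mathcal C$. When $\kappa=1$, the losses are quadratic.

**Theorem 4.2.** In the same setting, consider any randomized algorithm that makes $T$ rounds of exact value and gradient queries, with at most $m$ queries per example. The conclusion of Theorem 4.1 holds with the first minimum replaced by $\min\{1,p/(mn)\}$.

Theorem 4.1 reduces to the following statement about a single loss.

**Proposition A.** There is a universal $\sigma\in(0,1)$ with the following property. Let $N\ge1$, $\ell\ge\log(2Np)$ and $T\le cp/\ell$. Suppose a deterministic server forms at most $N$ messages in $T$ rounds, all from $f_W$, and that its weights always satisfy
$$\sum_{i,t}\|a_{i,t}\|^2\le\Omega:=\frac{\sigma^4p^3}{N\ell}.$$
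Then, with probability at least $0.99$, its output $x$ satisfies $\tilde x^\top W\tilde x\ge\tau^2/(2^{11}T)$.

*Proof of Theorem 4.1.* Let each example be *active*, with loss $f_W$, with probability
$$\pi=\min\Big\{1,\frac{\sigma^2p^{3/2}}{10\mu n\sqrt{m\ell}}\Big\}.$$
All other examples have loss zero. Thus $F=\pi f_W$, and inactive examples send zero messages.

With probability at least $0.9$, the number $n'$ of active examples is at most $10\pi n$. Fix such an active set and the server's random bits, both of which are independent of $W$. The active examples send at most $N=\max\{1,mn'\}$ messages, with total squared weight at most $\mu^2n'\le\Omega$.

So the conclusions of Lemma 3.1 and Proposition A hold together with probability greater than $1/2$. Hence there is a fixed $W$ that satisfies Lemma 3.1 and for which the excess risk is at least $c\pi\kappa/T^2$ with probability at least $1/2$. ∎

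**Proof overview for Proposition A:** Suppose $W$ is known on a subspace $V$. Let $S$ be the remaining Schur complement, and let $r$ be the residual of the best solution to $Wx=e$ within $V$.

If $S$ is Wishart, then $r^\top S^{-1}r\approx K\|r\|^2$. This quantity is always at most $e^\top W^{-1}e\approx K$, so $\|r\|=O(1)$ regardless of the history. Moreover, $S$ is well conditioned on any predictable subspace that omits $\Omega(p)$ dimensions. One more round therefore makes progress $O(\|r\|^2)=O(1)$, while solving the problem requires progress of order $K$.

The argument uses only a few entries of a Cholesky factor of $S$. We show that noisy sums change the typical size of these entries by at most a constant factor.

### 4.2 A matching upper bound

Call a loss *quadratic* if it is $L$-Lipschitz on $\mathcal C$ and has a constant Hessian $0\preceq H_d\preceq(L/R)I$.

**Theorem 4.3.** Let $2\le m\le p$ and $C\log n\le T\le n/2$. For every compact convex $\mathcal C$ of diameter $R$, there is a single-epoch $(T,m,\mu)$ noisy-sum algorithm that is $\mu$-GDP for arbitrary losses. On quadratic losses its expected excess risk is
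$$\tilde O\left(LR\Big(\frac1{\sqrt n}+\frac{\sqrt p}{\mu n}+\frac1{T^2}\min\Big\{1,\ \frac pn+\frac{p^{3/2}}{\mu n\sqrt m}\Big\}\Big)\right).$$
Without noise, the same bound holds with $\mu=\infty$.

**Corollary 4.4.** Suppose in addition that $\mathcal C$ is a ball and $\sqrt p/n\le\mu\le1$. The minimax risk of $\mu$-GDP $(T,m,\mu)$ noisy-sum algorithms on quadratic losses is
$$\tilde\Theta\left(LR\Big(\frac1{\sqrt n}+\frac{\sqrt p}{\mu n}+\frac1{T^2}\min\Big\{1,\frac{p^{3/2}}{\mu n\sqrt m}\Big\}\Big)\right).$$

*Proof.* The upper bound is Theorem 4.3, since $p/n\le p^{3/2}/(\mu n\sqrt m)$. The first two terms are necessary already for linear losses [BST14, BFTT19]. For $T\le cp/\ell$, the third term is necessary by Theorem 4.1. For larger $T$, it is at most the second term up to logarithmic factors. ∎

## 5 Lower Bound Analysis

We now prove Proposition A. In this section the constants $C$ do not depend on $\sigma$.

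### 5.1 Truncating the messages

The analysis maintains a growing subspace $V\ni e$ on which $W$ has been revealed. Let $P$ be the orthogonal projection onto $V^\perp$. If the columns of $Q$ form a basis of $V$, write
$$W=W^\circ+S,\qquad W^\circ=WQ(Q^\top WQ)^{-1}Q^\top W.$$
The matrix $W^\circ$ is known. The Schur complement $S$ is supported on $V^\perp$ and satisfies $0\preceq S\preceq W$.

By (2), every message has the form $\mathrm{clip}(g)$, where
$$g=JWy,\qquad y=\beta(\hat x-\hat x'),\qquad \hat x=\frac{x}{\sqrt{1+\nu^2x^\top Wx}}.$$
Here $x$ and $x'$ denote the lifted query points, with $x'=0$ for a plain gradient. The factor $\kappa/9$ has been absorbed into $\beta$.

Consider the subspace $V$ at the moment the message is specified. Let the columns of $X$ be an orthonormal basis of $\mathrm{span}(Px,Px')$. Let $\Pi$ project onto the vectors of $V^\perp$ that are orthogonal to $W^\circ x$ and $W^\circ x'$. Define
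$$\omega=\min\big\{\lambda_{\min}(X^\top SX),\ \sigma_{\min}(\Pi SX)\big\},$$
with $\omega=1$ if $X$ is empty. Then set
$$\gamma=\frac{\min\{1,(128\omega-1)_+\}}{\max\{1,\|g\|\}},\qquad u=\gamma g,\qquad s=\gamma X^\top y.$$
The *truncated message* $u$ equals the true message whenever $\omega\ge1/64$.

**Lemma 5.1.** The vectors $u$ and $s$ are locally Lipschitz functions of $S$, and $\|s\|\le128$. For almost every $S$, their differentials satisfy
$$du=dS\,Xs+\mathcal L(dS\,X),\qquad d(Xs)=\mathcal K(dS\,X).$$
Here $\mathcal L$ and $\mathcal K$ are linear maps into $\mathbb R^p$, of rank at most $2$ and norm at most $C_W:=C\sqrt{1+\|W\|}$.

*Proof.* Local Lipschitzness follows from the definitions. Both functions vanish where $\omega<1/128$, so assume $\omega\ge1/128$. We have $S\preceq W$ and $\Pi g=\Pi SXX^\top y$. Therefore
$$\nu\|X^\top\hat x\|,\ \nu\|X^\top\hat x'\|\le\sqrt{128},\qquad \|X^\top y\|\le128\|g\|,\qquad \nu\|W\hat x'\|\le\|W\|^{1/2}.\tag{4}$$
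In particular, $\|s\|\le128$.

Put $\delta=\|dS\,X\|_F$. Since $d\hat x=-\frac{\nu^2}2\hat x\,(\hat x^\top dS\,\hat x)$,
$$dy=-\frac{\nu^2}2\Big[(\hat x^\top dS\,\hat x)\,y+\big(y^\top dS(\hat x+\hat x')\big)\,\hat x'\Big]=\lambda_1y+\lambda_2\,\nu\hat x'.$$
By (4), we can take $|\lambda_1|\le C\delta$ and $|\lambda_2|\le C\|g\|\delta$. Hence
$$dg=dS\,XX^\top y+\lambda_1g+\lambda_2\,\nu JW\hat x',\qquad\|dg\|\le C_W\|g\|\delta.$$
Also $|d\omega|\le\delta$, so $|d\gamma|\le C_W\delta/\max\{1,\|g\|\}$. Now
$$du-dS\,Xs=(\gamma\lambda_1+d\gamma)g+\gamma\lambda_2\,\nu JW\hat x',$$
$$ds=(\gamma\lambda_1+d\gamma)X^\top y+\gamma\lambda_2\,\nu X^\top\hat x'.$$
Each right side is linear in $dS$, takes values in a space of dimension at most $2$, and has norm at most $C_W\delta$. The last property also shows that it depends only on $dS\,X$. ∎

### 5.2 The augmented process

We run the server on truncated messages and record some extra information for the analysis. The server sees only the releases. Start with $V=\mathrm{span}(e)$. Whenever $V$ grows, we record the action of $W$ on it.

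Let $A_t$ be the $N\times k_t$ matrix with rows $a_{i,t}^\top$, with zero rows for messages not yet formed. Put
$$\lambda=\frac{16\Omega}p,\qquad M_t=\lambda I+\sum_{t'\le t}A_{t'}A_{t'}^\top.$$
We also keep a list of vectors $v_j\in\mathbb R^N$, initially empty, and the matrix $\widetilde M=\lambda I+\sum_jv_jv_j^\top$.

Round $t$ proceeds as follows.

1. The server specifies its new messages and its weights. Each new message $i$ is truncated using the current $V$. This defines $X_i,u_i,s_i$.

2. *(Checkpoint.)* While some unit vector $w\perp V$ satisfies $\sum_i\|X_i^\top w\|^2>16N/p$, add $w$ to $V$. These additions need no further information about $W$, and we count them as one enlargement.

3. While some $w\in\mathbb R^N$ satisfies $w^\top M_tw>2w^\top\widetilde Mw$, append to the list the vector
$$v=\frac{(M_t-\widetilde M)w}{\sqrt{w^\top(M_t-\widetilde M)w}}.$$
For each new $v_j$, record the *hint*
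$$\sum_i(v_j)_iX_is_i+\sigma\zeta_j,\qquad\zeta_j\sim N(0,I_p).$$

4. *(Checkpoint.)* Add the new hints to $V$.

5. Record the release $O_t$ and give it to the server.

After round $T$ there is a final checkpoint, at which we add the lifted output to $V$. A checkpoint always means the moment just before an enlargement. The record at that moment determines the enlargement.

**Lemma 5.2.** At all times, $\dim V\le p/2$ and $\sum_j\|v_j\|^2\le\Omega$. There are at most $p/11$ hints, and each involves only messages already formed.

*Proof.* The vectors added in Step 2 are orthonormal, and $\sum_i\|X_i\|_F^2\le2N$. So there are at most $p/8$ of them.

In Step 3, Cauchy–Schwarz gives $vv^\top\preceq M_t-\widetilde M$. Thus $\widetilde M\preceq M_t$ is preserved. This gives $\sum_j\|v_j\|^2\le\Omega$, and it shows that $v$ is supported on existing messages. Moreover,
$$v^\top\widetilde M^{-1}v\ge\frac{(v^\top w)^2}{w^\top\widetilde Mw}>1,$$
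so each new vector at least doubles $\det\widetilde M$. The list therefore has length at most
$$\log_2\det(M_T/\lambda)\le\frac{\Omega}{\lambda\ln2}\le\frac p{11}.$$
Finally, $\dim V\le2+p/8+p/11\le p/2$. ∎

**The posterior.** Fix a checkpoint and let $p'=\dim V^\perp$. Given the record, define
$$\Lambda(S)=-\frac12\sum_{\text{releases}}\Big\|O_t-\sum_iu_ia_{i,t}^\top\Big\|_F^2-\frac1{2\sigma^2}\sum_{\text{hints}}\Big\|\text{hint}_j-\sum_i(v_j)_iX_is_i\Big\|^2,$$
where $u_i$ and $s_i$ are evaluated at $W=W^\circ+S$. Then
$$\mathrm{Law}(S\mid\text{record})\ \propto\ e^{\Lambda(S)}\cdot\mathcal W(p',\,p'+k_0-1).\tag{5}$$

This follows by induction over the record. A Gaussian observation multiplies the density by its likelihood. An enlargement conditions on the first rows of $S$, in a basis determined by the record. By (W), the Wishart factor of the density then becomes the Wishart law of the new Schur complement.

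### 5.3 Bounding the score

Let $\Xi=\nabla\Lambda(S)$ be the gradient at the true $S$. It is a symmetric matrix on $V^\perp$. By (5), the Schur complement has a density when each message is specified. So Lemma 5.1 applies almost surely to every message. It remains valid at later checkpoints, because $V^\perp$ only shrinks.

**Lemma 5.3.** If $\sigma$ is a small enough constant, then at each checkpoint the event
$$\mathcal E=\{\|W\|\le9,\ \|\Xi\|\le p/100\}$$
has probability at least $1-Ce^{-20\ell}$. Also, $\mathbb E\|\Xi\|^4\le Cp^8$.

*Proof.* Sums over $i$ range over the messages that have been through Step 2. No other message has entered an observation. By Step 2,
$$P\Big(\sum_iX_iX_i^\top\Big)P\preceq\frac{16N}pI.\tag{6}$$

Concatenate the weights and the noises of the releases so far into matrices $A$ and $Z$. Let $B$ have columns $X_is_i$, padded with zeros, and set $Y=BA$. By Lemma 5.1, $\Xi$ is the symmetric part of
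$$P\Big(ZY^\top+\sum_i\Gamma_iX_i^\top\Big)P,\qquad \Gamma_i=\mathcal L_i^*\Big(\sum_tZ_ta_{i,t}\Big)+\frac1\sigma\mathcal K_i^*\Big(\sum_j(v_j)_i\zeta_j\Big).$$

Condition on $W$. Then every coefficient of a noise vector above is determined before that noise is drawn. We bound the two terms separately.

*The second term.* The tuple $(\Gamma_i)_i$ is a martingale with conditionally Gaussian increments. The maps $\mathcal L_i$ and $\mathcal K_i$ have rank at most $2$, so the total conditional second moment is at most $C_W^2\Omega/\sigma^2$. By (6),
$$\Big\|\sum_i\Gamma_iX_i^\top P\Big\|\le4\sqrt{N/p}\,\Big(\sum_i\|\Gamma_i\|_F^2\Big)^{1/2}.\tag{7}$$
Suppose $\|W\|\le9$. By (M) with $r=20\ell$, except with probability $e^{-20\ell}$, this is at most
$$\frac C\sigma\sqrt{\frac{N\Omega\ell}p}=C\sigma p.$$

*The first term.* By Step 3, $AA^\top\preceq2\lambda I+2\sum_jv_jv_j^\top$, where the sum covers the rounds already released. The hints of those rounds lie in $V$, so $PBv_j=-\sigma P\zeta_j$. By (G), the matrix with columns $\zeta_j$ has norm at most $3\sqrt p$, except with probability $e^{-cp}$. Together with (6) and $\|s_i\|\le128$, this gives
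$$\|PY\|^2\le\frac{C\lambda N}p+18\sigma^2p\le C\sigma^2p.\tag{8}$$

The projection $P$ depends on $Z$, so we use a bound that holds for all projections at once. Let $\theta=\sigma\sqrt p$. The nuclear norm of $Y$ satisfies
$$\|Y\|_*\le128\sum_i\Big(\sum_t\|a_{i,t}\|^2\Big)^{1/2}\le128\sqrt{N\Omega}.$$
Since $\log(1+z^2)\le z$ for $z\ge0$,
$$\log\det(I+YY^\top/\theta^2)\le\|Y\|_*/\theta\le p.$$
Apply (S) to the scalar noises $w^\top Z$, for each $w$ in a $1/2$-net of the unit sphere of size at most $5^p$. Except with probability $e^{-p}$,
$$\big\|(\theta^2I+YY^\top)^{-1/2}YZ^\top\big\|\le C\sqrt p.$$
With (8), we obtain
$$\|PYZ^\top\|\le C\sqrt p\,\sqrt{\theta^2+\|PY\|^2}\le C\sigma p.$$

Thus $\|\Xi\|\le C\sigma p\le p/100$ for small $\sigma$. The stated probability follows from (G) and the fact that $p/\ell$ is large.

For the moment bound, apply (M) to (7) and to $ZY^\top$. The latter has total conditional second moment $p\|Y\|_F^2\le Cp^4$. Then average over $W$, using $\mathbb E\|W\|^2\le C$. ∎

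### 5.4 Cholesky entries under the posterior

**Lemma 5.4.** At a checkpoint, choose an orthonormal basis of $V^\perp$ as a function of the record. Let $S=G^\top G$ be the Cholesky factorization in this basis. Each of the following fails with probability at most $Cp^2e^{-10\ell}$.

(a) $\rho^2\ge1/32$, where $\rho$ is either a diagonal entry $G_{jj}$ with $j\le p'-p/4$, or the norm of a set of at least $p/4$ entries above the diagonal in one row. The indices may depend on the record.

(b) $G_{p'p'}^2\le8/K$.

*Proof.* In case (b), put $\rho=G_{p'p'}$. Let $z=p\rho^2$. Under the Wishart law, $z\sim\chi^2_k$, where $p/4\le k\le2p$ in case (a) and $k=k_0$ in case (b).

Condition on the record, on the other entries of $G$, and on the direction of the selected subvector. By (5), the density of $\rho$ is proportional to $\rho^{k-1}e^{-p\rho^2/2+\Lambda}$.

Let $r$ be the row of $G$ in question, and let $v$ be its selected part. Then $\rho\,\partial_\rho S=vr^\top+rv^\top$. So
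$$|\rho\,\partial_\rho\Lambda|\le2\rho\|r\|\,\|\Xi\|,\qquad\rho^2\le\|r\|^2\le\|W\|.\tag{9}$$
By Lemma 5.3, the variable $\Theta=k+2z+|\rho\,\partial_\rho\Lambda|$ satisfies $\mathbb E\Theta^2\le Cp^4$.

Let $\phi:[0,\infty)\to(0,1]$ satisfy $|\phi'|\le\phi/4$. Integrate the derivative of $\phi(p\rho^2)\rho^ke^{-p\rho^2/2+\Lambda}$ over $\rho>0$. The function $\Lambda$ is locally Lipschitz and nonpositive, so the boundary terms vanish. We get
$$\mathbb E\,\mathcal I=0,\qquad \mathcal I:=2z\phi'(z)+(k-z+\rho\,\partial_\rho\Lambda)\phi(z),\qquad|\mathcal I|\le\phi(z)\Theta.$$

*Case (a).* Take $\phi(z)=e^{-(z-p/32)_+/4}$. On $\mathcal E\cap\{z\le p/16\}$, inequality (9) gives
$$\mathcal I\ge\Big(\frac p4-\frac{3p}{32}-0.015p\Big)\phi\ge\mathbf 1\{z\le p/32\}.$$
When $z>p/16$, we have $\phi\le e^{-p/128}$. Therefore
$$\Pr[\mathcal E,\ z\le p/32]\le e^{-p/128}\,\mathbb E\Theta+\mathbb E[\Theta\mathbf 1_{\mathcal E^c}]\le Cp^2e^{-10\ell}.$$

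*Case (b).* Here $\|r\|=\rho$, so $|\rho\,\partial_\rho\Lambda|\le z/50$ on $\mathcal E$. Take $\phi(z)=e^{-(8k-z)_+/8}$. On $\mathcal E\cap\{z\ge4k\}$,
$$-\mathcal I\ge(0.73z-k)\phi\ge\mathbf 1\{z\ge8k\}.$$
When $z<4k$, we have $\phi\le e^{-k_0/2}\le e^{-10\ell}$. As before, $\Pr[\mathcal E,\ z\ge8k_0]\le Cp^2e^{-10\ell}$.

Adding $\Pr[\mathcal E^c]$ completes both cases. ∎

**Lemma 5.5.** With probability at least $0.998$, truncation changes no message.

*Proof.* Consider a message at the Step 2 checkpoint of the round in which it is formed. Fix a unit vector $w$ in the range of its matrix $X$. Choose a basis of $V^\perp$ whose first vector is $w$ and whose last $p'-3$ vectors lie in the range of $\Pi$.

Then $w^\top Sw=G_{11}^2$, and $Sw$ is $G_{11}$ times the first row of $G$. Apply Lemma 5.4(a) to $G_{11}$, and again to the last $p'-3$ entries of that row. We get
$$w^\top Sw\ge\frac1{32},\qquad\|\Pi Sw\|\ge\frac1{32}.$$

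Do this for each $w$ in a $1/1200$-net of the unit sphere in the range of $X$. The net has constant size. If also $\|W\|\le9$, it follows that $\omega\ge1/64$. A union bound over the messages gives failure probability at most $CNp^2e^{-10\ell}+e^{-cp}\le0.002$. ∎

### 5.5 Bounding the progress

Define the potential
$$\Phi(V)=\max_{x\in V}\big(2x_1-x^\top Wx\big)=\max_{0\ne x\in V}\frac{x_1^2}{x^\top Wx}.$$
Let $x_V$ attain the first maximum, and put $r=e-Wx_V$. The vector $r$ lies in $V^\perp$ and is determined by the record. For $z\in V^\perp$ we have $\min_{v\in V}(v+z)^\top W(v+z)=z^\top Sz$. Hence, for every subspace $U\subseteq V^\perp$,
$$\Phi(V+U)-\Phi(V)=\max_{z\in U}\big(2r^\top z-z^\top Sz\big).$$

Let $r_U$ be the projection of $r$ onto $U$, and let $j=\dim U$. Choose a basis whose first $j$ vectors span $U$, with the $j$-th parallel to $r_U$. In this basis,
$$\Phi(V+U)-\Phi(V)=\frac{\|r_U\|^2}{G_{jj}^2}.\tag{10}$$

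*Proof of Proposition A.* Assume (3). At each of the $2T+1$ checkpoints, we use (10) twice.

First take $U=V^\perp$. Since $\Phi(\mathbb R^p)=(W^{-1})_{11}\le2K$, Lemma 5.4(b) gives
$$\|r\|^2\le2K\,G_{p'p'}^2\le16.$$

Next let $U$ be the part of the coming enlargement that is orthogonal to $V$. By Lemma 5.2, $p'-\dim U\ge p/2$. So Lemma 5.4(a) shows that the potential grows by at most $16\cdot32=512$.

Initially $\Phi=1/W_{11}\le2$. The final subspace therefore satisfies
$$\Phi(V)\le2+512(2T+1)\le2^{11}T.$$
It contains the lifted output $\tilde x$, whose first coordinate is $\tau$. Thus $\tilde x^\top W\tilde x\ge\tau^2/(2^{11}T)$.

These steps fail with probability at most $0.001+CTp^2e^{-10\ell}\le0.002$. Finally, run the original algorithm with the same $W$ and the same noises $Z_t$. On the event of Lemma 5.5, induction over the rounds shows that it has the same releases and the same output. ∎

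*Proof of Theorem 4.2.* Make each example active with probability $\pi=\min\{1,p/(40mn)\}$. With probability at least $0.9$, the active examples can receive at most $p/4$ queries. Fix such an active set and the algorithm's random bits.

In each round, add to $V$ the lifts of the points queried on active examples. The revealed part of $W$ determines all the answers. At the end, add the lifted output. There are no Gaussian observations, so (5) holds with $\Lambda=0$, and Lemma 5.4 applies with $\Xi=0$. The potential argument and the conclusion through Lemma 3.1 are unchanged. ∎

## 6 Utility and Privacy Analysis for Quadratic Losses

We prove Theorem 4.3 with $L=R=1$. Write $H=\mathbb EH_d$, and let $x^*$ minimize $F$ on $\mathcal C$. Set
$$\vartheta=\min\Big\{1,\ C\log n\cdot\Big(\frac pn+\frac{p^{3/2}}{\mu n\sqrt m}\Big)\Big\}.$$

### 6.1 One round for a preconditioner

If $\vartheta=1$, set $B=I$. Otherwise, use the first $n_0=\lfloor n/2\rfloor$ examples as follows.

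For each of these examples, draw a uniformly random orthonormal family $z_1,\dots,z_m$. Form the messages $\mathrm{clip}(\nabla f(z_j;d)-\nabla f(0;d))$, with weights $\mu z_j/\sqrt m$. The weights of one example are orthogonal, so the release $O$ has sensitivity at most $\mu$.

Let $\widehat H$ be the symmetric part of $pO/(\mu n_0\sqrt m)$, and set $B=2(\widehat H+\vartheta I)$. If this matrix is not positive definite, set $B=I$.

**Lemma 6.1.** With probability at least $1-1/n$, we have $H\preceq B\preceq3(H+\vartheta I)$.

*Proof.* The case $\vartheta=1$ is immediate. Otherwise, the messages equal $H_dz_j$. Fix $v$ with $v^\top(H+\vartheta I)v=1$. The noiseless part of $v^\top\widehat Hv$ is an average of $n_0$ independent copies of
$$\xi=\frac pm\sum_j(v^\top H_dz_j)(z_j^\top v),\qquad\mathbb E\xi=v^\top Hv.$$
Each vector $\sqrt p\,z_j$ is sub-Gaussian, and $\|H_dv\|^2\le v^\top H_dv$. So for every integer $k\ge2$,
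$$\mathbb E|\xi|^k\le(Ck)^k\,\mathbb E\|H_dv\|^k\|v\|^k\le(Ck)^k\vartheta^{1-k}.$$
By Bernstein's inequality, the average deviates from its mean by more than $1/8$ with probability at most $2e^{-cn\vartheta}$.

Take a union bound over a $1/4$-net of size at most $9^p$ in the norm defined by $H+\vartheta I$. The sampling error then lies between $\pm(H+\vartheta I)/4$. By (G), the noise in $\widehat H$ has norm at most $\vartheta/4$. Hence
$$\tfrac12(H+\vartheta I)\preceq\widehat H+\vartheta I\preceq\tfrac32(H+\vartheta I).\qquad∎$$

### 6.2 Preconditioned acceleration with recursive gradients

Run $E=\lceil\log_2n\rceil$ stages, each of $T'=\lfloor(T-1)/E\rfloor\ge5$ steps. Each step uses $b=\lfloor n/(2ET')\rfloor$ fresh examples.

The first stage starts from any $y_0\in\mathcal C$. Each later stage starts from the last iterate $y_{T'}$ of the previous one. Put $z_0=x_0=y_0$ and $w_t=t(t+1)/2$. Step $t$ computes
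$$x_t=\frac{w_{t-1}y_{t-1}+tz_{t-1}}{w_t},\qquad z_t=\arg\min_{z\in\mathcal C}\ \langle G_t,z\rangle+\|z-z_{t-1}\|_B^2,\qquad y_t=\frac{w_{t-1}y_{t-1}+tz_t}{w_t},$$
where $G_t$ is a private estimate of $t\nabla F(x_t)$.

To build $G_t$, each example in batch $t$ sends two messages, which are combined into
$$\Delta_t(d)=\mathrm{clip}\big(\nabla f(x_t;d)\big)+4\,\mathrm{clip}\Big(\frac{t-1}4\big(\nabla f(x_t;d)-\nabla f(x_{t-1};d)\big)\Big).$$
We use the binary tree mechanism [DNPR10] with $h=1+\lceil\log_2T'\rceil$ levels. When a dyadic block of steps ends, we release the sum of its $\Delta$'s with weight $\mu/(5\sqrt h)$. Adding and rescaling at most $h$ releases gives $G_t$, a noisy prefix sum of the batch averages of $\Delta$.

**Privacy.** We always have $\|\Delta_t(d)\|\le5$, and each example enters at most $h$ releases. Its total sensitivity is therefore at most $\mu$. The examples used in Section 6.1 are disjoint from these. Adaptive composition gives $\mu$-GDP for arbitrary losses, and (1) holds.

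**Gradient error.** The updates give
$$\|x_t-x_{t-1}\|\le\|x_t-y_{t-1}\|+\|y_{t-1}-x_{t-1}\|\le\frac4t.$$
So clipping is inactive on the losses in question. The conditional means of the $\Delta$'s telescope to $t\nabla F(x_t)$. The sampling errors form a martingale, and hence
$$\mathbb E\|G_t-t\nabla F(x_t)\|\le5\sqrt{\frac tb}+\frac{5h\sqrt p}{\mu b}.\tag{11}$$

**Utility.** Assume the event of Lemma 6.1. Since $H\preceq B$ and $t^2\le2w_t$, smoothness and convexity give
$$w_tF(y_t)\le w_{t-1}F(y_{t-1})+tF(x^*)+t\langle\nabla F(x_t),z_t-x^*\rangle+\|z_t-z_{t-1}\|_B^2.$$
The optimality of $z_t$ gives
$$\langle G_t,z_t-x^*\rangle+\|z_t-z_{t-1}\|_B^2\le\|x^*-z_{t-1}\|_B^2-\|x^*-z_t\|_B^2.$$
Combining these and summing over $t$,
$$w_{T'}\big(F(y_{T'})-F(x^*)\big)\le\|y_0-x^*\|_B^2+\sum_t\|G_t-t\nabla F(x_t)\|.$$

Because $F$ is quadratic and $x^*$ is optimal on $\mathcal C$, we have $\|y_0-x^*\|_H^2\le2(F(y_0)-F(x^*))$. Let $\epsilon_j$ be the expected excess risk after $j$ stages. Lemma 6.1 and (11) give
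$$\epsilon_{j+1}\le\frac{6\epsilon_j+3\vartheta}{w_{T'}}+\frac{10}{\sqrt{bT'}}+\frac{10h\sqrt p}{\mu bT'}.$$
Here $w_{T'}\ge15$, $\epsilon_0\le1$ and $bT'=\Theta(n/\log n)$. After $E$ stages,
$$\epsilon_E=\tilde O\Big(\frac\vartheta{T^2}+\frac1{\sqrt n}+\frac{\sqrt p}{\mu n}\Big).$$
The failure event of Lemma 6.1 adds at most $1/n$. This proves Theorem 4.3. ∎
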